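# Maximum *st*-flow in $O(n\log\log n)$ expected time in nearly planar directed graphs with polynomially bounded integer capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an $O(n\log\log n)$ expected-time algorithm for maximum $st$-flow in a directed graph with polynomially bounded integer capacities. It must be given at most $n/\log^C n$ arcs whose deletion leaves a planar graph, where $C$ is a constant. A drawing with that many crossings, or an embedding on an orientable surface of that genus, also suffices.

The algorithm preprocesses small planar pieces once. It then repeatedly sparsifies their residual graphs and calls a general max-flow algorithm. The stated bound uses the algorithm in a recent preprint of Wice. A published deterministic algorithm gives deterministic $o(n\log n)$ time when at most $n^{1-\varepsilon}$ arcs must be deleted.

## 1 Introduction

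The maximum $st$-flow problem asks how much of a commodity can be sent from a source $s$ to a sink $t$ without exceeding the capacity of any arc. Borradaile and Klein [1] solved it in $O(n\log n)$ time in directed planar graphs. Their analysis depends on planarity: Erickson [9] showed that the analogous parametric process on the torus can take $\Omega(n^2)$ pivots.

We show that, for integer capacities, a smaller running time is possible on a much larger class of graphs. Throughout, $G$ has $n\ge4$ vertices, no parallel arcs, and integer capacities at most $U$. We write $\Lambda=\log(nU)$ and use a RAM with $\Omega(\Lambda)$-bit words. A *solver with overhead* $\rho\ge1$ finds an integral maximum flow in time $O(m\rho)$ in any $m$-arc directed graph whose size and integer capacities are at most $(nU)^{O(1)}$.

**Theorem 1.1.** *Suppose we are given $k$ marked arcs of $G$ whose deletion leaves a planar graph, and a solver with overhead $\rho$. Then a maximum st-flow and a minimum st-cut can be found in time*
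$$O(n\log(\rho\Lambda))+(k+1)(\rho\Lambda)^{O(1)}.$$
*The reduction is deterministic. If the solver's time bound is expected, so is this one.*

Thus the planar part of the graph pays only the logarithm of the solver's overhead. The marked arcs may join arbitrary vertices.

**Corollary 1.2.** *Let $U\le n^{O(1)}$. Suppose $G$ is given with $k$ marked arcs as above, or with a drawing having $k$ crossings, or with an embedding on an orientable surface of genus $k$. Then a maximum st-flow and a minimum st-cut can be found*

1. *in $O(n\log\log n)$ expected time, using the solver of [27], if $k\le n/\log^Cn$ for a suitable absolute constant $C$;*
2. *in $o(n\log n)$ time deterministically, using the solver of [2], if $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

The algorithm of [1] also accepts real capacities, and ours does not.

## 2 Maximum flow in general graphs

Goldberg and Rao [12] organized a max-flow computation into phases, each of which shrinks the remaining flow value by a constant factor. Our outer loop follows this familiar pattern.

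For polynomially bounded integer capacities, Chen et al. [6] achieved $m^{1+o(1)}$ time, and van den Brand et al. [2] made this deterministic. This gives overhead $\rho=n^{o(1)}$. In a preprint of December 2026, Wice [27, Corollary 5.1] gives an algorithm that finds an integral maximum flow in $O(m\log^{O(1)}(nU))$ expected time. This gives $\rho=\Lambda^{O(1)}$. None of these bounds is $O(n\log n)$ on sparse graphs.

## 3 History of planar and nearly planar maximum flow

Hassin [13] and Miller and Naor [24] described planar flows by potentials in the dual graph. Borradaile and Klein [1] obtained $O(n\log n)$ time for directed planar graphs, and Erickson [9] recast their algorithm as a parametric shortest-path computation.

Italiano et al. [15] obtained $O(n\log\log n)$ time for undirected planar graphs. They combined pieces of polylogarithmic size with the dense distance graphs of Fakcharoenphol and Rao [10]. Dense distance graphs were later applied to directed planar flow by Mozes, Nussbaum and Weimann [25] and by Karczmarz [18]. Table 1 lists earlier bounds, including those for graphs that are close to planar.

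| Year | Restriction | Time | Reference |
|---|---|---|---|
| 2006 | planar | $O(n\log n)$ | Borradaile and Klein [1] |
| 2007 | $k$ crossings | $O(k^3n\log n)$ | Hochstein and Weihe [14] |
| 2011 | planar, undirected | $O(n\log\log n)$ | Italiano et al. [15] |
| 2012 | genus $g$ | $g^{O(g)}n^{3/2}$ | Chambers, Erickson and Nayyeri [4] |
| 2012 | genus $g$, integer capacities | $O(g^8n\log^2n\log^2(nU))$ | [4] |
| 2013 | one-crossing-minor-free, decomposition given | $O(n\log n)$ | Chambers and Eppstein [3] |

Table 1: Earlier algorithms for planar and nearly planar graphs.

### 3.1 Toward an algorithm for nearly planar graphs

A dense distance graph summarizes a planar piece in the dual, where a marked arc has no counterpart. We instead summarize a piece by a small *primal* network, which a general solver can combine with arbitrary arcs. There are two obstacles.

First, residual graphs are directed, and they change in every round. Approximate sparsifiers of near-linear size are known for undirected planar graphs [5, 7]. We need directed ones, rebuilt without reading the piece. Section 6.1 constructs them.

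Second, a long thin tube cannot be divided into large disks with short boundaries, so some pieces must be annuli. Dual distances in an annulus depend on the amount of flow passing through it. Sections 6.3 and 6.4 show that one preprocessing step serves for every such amount.

Several ingredients are borrowed. The size of the pieces follows [15], the splitting of boundary distances into Monge blocks follows [10], and the use of the universal cover follows [9]. Cutting along small breadth-first levels goes back to Lipton and Tarjan [22]. Krauthgamer and Rika [21] used the fact that few cuts matter when the terminals lie on few faces. The counting in Lemma 6.2 resembles that for shallow cuttings [23].

## 4 Preliminaries

### 4.1 Graphs

Each edge has two *darts*, one in each direction, and each dart has a nonnegative capacity. An arc is an edge whose reverse dart has capacity zero. A flow is antisymmetric on darts. It is *feasible* if it exceeds no capacity.

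We triangulate the planar part of $G$ with edges of capacity zero. We then replace each vertex by a cycle whose darts have capacity greater than the total capacity of $G$. The source, the sink and the marked arcs are attached anywhere on the appropriate cycles. This takes linear time and preserves the problem. The dual $\Gamma$ of the planar part is now a simple triangulation with $\Theta(n)$ vertices.

The *length* of a dart of $\Gamma$ is the capacity of the primal dart that crosses it from left to right.

### 4.2 Pieces

Let $X$ be a set of edges of $\Gamma$. Cutting the sphere along $X$ turns each face of $X$ into a triangulated surface $\Sigma$ with disjoint boundary cycles. The boundary vertices of $\Sigma$ are called *gaps*.

In the primal, replace each edge of $X$ by a path of three edges with the same capacities, and call the middle one a *link*. Deleting the links splits the planar part into *pieces*, one for each $\Sigma$. A piece has a vertex for each triangle of $\Sigma$. It also has a degree-one vertex, called a *port*, for each boundary edge. Ports and gaps alternate along each boundary cycle. A piece is a *disk* if $\Sigma$ has one boundary cycle, and an *annulus* if it has two.

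A *flow in a piece* is conserved everywhere except at ports. Its *boundary vector* $d$ records the amount entering at each port, and $d(S)$ is the sum over a set $S$ of ports. A vector is *feasible* if it is the boundary vector of a feasible flow.

### 4.3 Potentials

For a disk, let $\tilde\Sigma=\Sigma$. For an annulus, let $\tilde\Sigma$ be the universal cover, drawn as a horizontal strip with a *top* and a *bottom* side. We name the gaps on each side by increasing rational coordinates. Every integer names a gap, and the covering translation is $v\mapsto v+1$.

We write $\operatorname{dist}$ for distance in $\tilde\Sigma$. The *through-value* $\lambda$ of a flow in an annulus is the net amount entering at the top.

A flow in a piece corresponds to a *potential* $\phi$ on $\tilde\Sigma$, where $\phi(w)-\phi(v)$ is the flow crossing the dart $vw$ from left to right [13, 24]. In an annulus, $\phi(v+1)=\phi(v)+\lambda$. The flow is feasible iff all the *residual distances*
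$$\operatorname{res}(v,w)=\operatorname{dist}(v,w)-\phi(w)+\phi(v)$$
are nonnegative.

For gaps $v,w$ of $\tilde\Sigma$, let $S(v,w)$ be the set of ports met going clockwise from $v$ to $w$. In a disk, a vector $d$ of sum zero is feasible iff $d(S(v,w))\le\operatorname{dist}(v,w)$ for all $v\ne w$.

We use two standard consequences of the Jordan curve theorem.

**Fact 4.1.** *Suppose a family of weighted port-to-port paths respects the residual capacities. Choose one lift of each path. The lifts that start in $S(v,w)$ and end outside it have total weight at most $\operatorname{res}(v,w)$.*

**Fact 4.2.** *If gaps $v,v',w,w'$ occur in this cyclic order, then*
$$\operatorname{dist}(v',w)+\operatorname{dist}(v,w')\le\operatorname{dist}(v,w)+\operatorname{dist}(v',w').$$
*The same holds for* $\operatorname{res}$.

In an annulus, let $\lambda^+$ and $\lambda^-$ be the lengths of the shortest closed walks of winding number $+1$ and $-1$. By max-flow min-cut and planar duality, the feasible through-values form the interval $[-\lambda^-,\lambda^+]$.

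### 4.4 Algorithms that we use

**Theorem 4.3** (Borradaile and Klein [1], in the form given by Erickson [9])**.** *For an annulus with $N$ vertices, each of the following can be computed in $O(N\log N)$ time:*

1. *$\lambda^+$, $\lambda^-$, and an integral feasible flow with any given integer through-value in $[-\lambda^-,\lambda^+]$;*
2. *for gaps $v,w$ on opposite sides, the function $\lambda\mapsto\min_{m\in\mathbb Z}\{\operatorname{dist}(v,w+m)-\lambda m\}$ on $[-\lambda^-,\lambda^+]$, which has $O(N)$ linear pieces.*

To obtain this form, merge the ports of each side into one vertex. The algorithm raises the flow value from zero to its maximum. Meanwhile it maintains, with $O(N)$ pivots, a residual shortest-path tree of $\Sigma$ rooted at $v$. After each pivot, a dynamic tree [26] reports the length and winding number of the tree path to $w$. Reversing all darts and reflecting the embedding exchanges source and sink without changing dual lengths. So both signs of $\lambda$ are covered.

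**Theorem 4.4** (Klein [19])**.** *A plane graph of size $N$ with nonnegative dart lengths and a chosen face can be preprocessed in $O(N\log N)$ time. The distance from any vertex of that face to any vertex can then be found in $O(\log N)$ time.*

**Theorem 4.5** (Kaplan et al. [17])**.** *A Monge matrix with at most $p$ rows and columns can be preprocessed with $p\log^{O(1)}p$ operations and entry evaluations. The minimum of any contiguous submatrix can then be found with $\log^{O(1)}p$ of them.*

**Theorem 4.6** (Klein, Mozes and Sommer [20])**.** *For $r$ between a sufficiently large constant and $n$, the edges of $\Gamma$ can be covered in $O(n)$ time by $O(n/r)$ connected subgraphs, called regions, with at most $r$ vertices each. Each region has $O(1)$ holes (faces that are not faces of $\Gamma$), which contain $O(\sqrt r)$ vertices in total.*

## 5 The max-flow algorithm

Let $K=\lceil\rho\Lambda^{c}\rceil$ for a sufficiently large constant $c$, and let $r=K^6$. If $r>n$ or $k>n$, calling the solver on $G$ already meets the bound of Theorem 1.1. Otherwise we run the following algorithm.

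**MaxFlow**

- Cut the planar part into disks and thin annuli. (**Divide**)
- Repeatedly sparsify the residual pieces and augment by a maximum flow of the resulting network. (**Refine**)
- Compute the flow inside the pieces and round it. (**Recover**)

Section 5.2 states the Sparsifier Theorem, on which the second step rests. We prove it in Section 6.

### 5.1 Divide

**Lemma 5.1** (Division Lemma)**.** *In $O(n\log K)$ time one can find a set $X$ of $O(n/K)$ edges such that every piece is a disk or an annulus with $O(r)$ vertices. There are $O(n/r)$ annuli, each with $O(K)$ ports.*

*Proof.* Initially let $X$ consist of the $O(n/\sqrt r)$ edges on the holes in Theorem 4.6. Crossing an edge outside $X$ leads from a triangle of a region to a triangle of the same region. A triangle that is a face of no region has all its edges in $X$. So each piece has $O(r)$ vertices.

The set $X$ has $O(n/r)$ connected components. The incidence graph between the faces and the components of a plane graph is a tree. Hence, if $h$ denotes the number of boundary cycles of a piece, the sum of $h-1$ over all pieces is $O(n/r)$.

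We repeat the following step on any piece with $h\ge2$ that has not been declared finished.

Choose a boundary cycle $B$ of its surface $\Sigma$. The *level* of a vertex is its distance from $B$, counted in edges. Let $\Sigma_l$ be the subgraph induced by the levels up to $l$; it is connected. Call $l$ *clear* if all the other boundary cycles lie strictly inside one face $\Phi_l$ of $\Sigma_l$. Let $l^*$ be the first level that is not clear.

For clear $l$, let $W_l$ be the boundary walk of $\Phi_l$. Each dart of $W_l$ borders its own triangle with vertex levels $l,l,l+1$. Thus $\sum_l|W_l|=O(r)$. For a suitable $D=\Theta(r/K)$, any $D$ consecutive clear levels therefore include one with $|W_l|\le K$.

Next we define a *connector*. If another boundary cycle has a vertex at level $l^*$, the connector is a breadth-first path from $B$ to that vertex. Otherwise, two other boundary cycles lie in different faces of $\Sigma_{l^*}$. Some fundamental cycle separates those faces. So some edge of $\Sigma_{l^*}$, together with the breadth-first paths to its ends and with $B$, separates the two boundary cycles. The connector is that edge and those two paths.

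*Case 1: $l^*\le2D$.* Add the connector to $X$. It either joins $B$ to another boundary cycle or separates two of the others. So every resulting piece has fewer than $h$ boundary cycles.

*Case 2: $l^*>2D$.* Choose $l_1\in[1,D]$ and $l_2\in[l^*-D,l^*-1]$ with $|W_{l_1}|,|W_{l_2}|\le K$. Add to $X$ these two walks, a breadth-first path from $B$ to $W_{l_1}$, and the at most $2D+1$ edges of the connector inside $\Phi_{l_2}$.

As in Case 1, the pieces inside $\Phi_{l_2}$ have fewer than $h$ boundary cycles. The pieces outside it are bounded by just two connected subgraphs, one containing $B\cup W_{l_1}$ and the other containing $W_{l_2}$. Only one piece touches both. It lies inside $\Phi_{l_1}$, so it is an annulus with $O(K)$ ports, and we declare it finished. The others are disks.

A step replaces a piece by unfinished pieces that each have smaller $h$, without increasing the sum of $h-1$ over unfinished pieces. By induction, a piece with $h\ge2$ causes at most $2h-3$ steps. So there are $O(n/r)$ steps. Each adds $O(r/K)$ edges and at most one finished annulus. Each takes $O(r\log r)$ time, with $l^*$ found by binary search. □

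### 5.2 Refine

The *skeleton* consists of the links, the marked arcs, and all pieces that contain $s$, $t$, or an end of a marked arc. It has $O(n/K+(k+1)r)$ edges. From now on, "piece" means one of the remaining pieces.

A network containing the ports of a piece *realizes* a vector $d'$ if it has a feasible flow with net supply $d'$ at the ports that is conserved elsewhere.

**Definition 5.2.** *Let $d$ be feasible for a piece. A network is an $\alpha$-sparsifier of the piece at $d$ if*

- (S1) *it realizes every $d'$ for which $d+d'$ is feasible, and*
- (S2) *whenever it realizes $d'$, the vector $d+d'/\alpha$ is feasible.*

**Theorem 5.3** (Sparsifier Theorem)**.** *Consider a disk or annulus with $N$ vertices, $p$ ports, and integer capacities at most $(nU)^{O(1)}$. After $O(N\log N)$ preprocessing, an $\alpha$-sparsifier at any given feasible integral $d$ can be built in time $p\Lambda^{O(1)}$ for a disk and $p^4\Lambda^{O(1)}$ for an annulus. Here $\alpha=O(\Lambda^4)$. The sparsifier has $O(p\Lambda^3)$ arcs, with integer capacities at most $(nU)^{O(1)}$.*

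Let $Z$ be a sufficiently large constant power of $nU$. We maintain a flow only on the skeleton. Its values on the links determine a vector $d$ for each piece.

**Refine**

1. Multiply all capacities by $Z$, preprocess the pieces, and set the skeleton flow to zero.
2. Repeat $\Theta(\alpha\Lambda)$ times:
   - Build a sparsifier of each piece at its current vector. Replace each capacity $x$ in it by $\lfloor x/\alpha\rfloor$.
   - Let $H$ be the union of these networks and the residual skeleton.
   - Find an integral maximum $st$-flow in $H$ with the solver. Add its skeleton part to the skeleton flow.

**Invariant 5.4.** *The skeleton flow is integral and extends to a feasible st-flow.*

*Proof.* The flow in $H$ changes the vector of a piece by some $d'$. The unscaled sparsifier realizes $\alpha d'$, so $d+d'$ is feasible by (S2). The skeleton's own constraints are enforced by $H$. □

**Lemma 5.5.** *When Refine ends, the flow value is less than $Z$ below the maximum.*

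*Proof.* Let $\Delta$ be the shortfall before a round. Let $m=O(n\Lambda^3)$ bound the number of arcs of $H$. Extend the skeleton flow, and take a residual $st$-flow of value $\Delta$.

By (S1), its part inside each piece can be replaced by a flow in the sparsifier. So, without the floors, $H$ would carry a flow of value $\Delta/\alpha$. The floors reduce each cut by at most $m$. The new shortfall is therefore at most $(1-1/\alpha)\Delta+m$.

The initial shortfall is at most $(nU)^{O(1)}$. After $\Theta(\alpha\Lambda)$ rounds it is at most $1+\alpha m<Z$. □

### 5.3 Recover

**Lemma 5.6.** *Given a feasible integral vector for a piece with $N$ vertices, an integral feasible flow with that boundary vector can be found in $O(N\log N)$ time.*

*Proof.* In a disk, start from the zero flow. In an annulus, start from a flow with the required through-value (Theorem 4.3). What remains to be added is given by a single-valued potential $\psi$ on $\Sigma$. Its values on each boundary cycle are prescribed up to an additive constant.

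Let $\delta$ be residual distance in $\Sigma$. It suffices to choose the constants so that $\psi(w)-\psi(v)\le\delta(v,w)$ for all gaps $v,w$. We can then extend by $\psi(z)=\min_v\{\psi(v)+\delta(v,z)\}$.

By feasibility, valid constants exist. Fix the first constant. In an annulus, take the largest second constant allowed by the constraints from the first cycle to the second. It is at least as large as a valid choice, so the constraints in the other direction also hold. The computation takes two runs of Dijkstra's algorithm. □

Apply Lemma 5.6 to every piece and divide by $Z$. The result is a feasible flow whose value is less than 1 below the maximum. Add a return arc from $t$ to $s$ to make it a circulation.

We round by the standard method [16, 26]. While the edges with fractional flow contain a cycle, push flow around it until some edge becomes integral. Choose the direction that does not decrease the flow on the return arc. On a graph with $m$ edges, dynamic trees do this in $O(m\log m)$ time.

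First do this inside each piece, in $O(n\log r)$ total time. The fractional edges of a piece now form a forest. By conservation, its leaves are ports. Along a path of degree-two vertices in the forest, all edges have the same fractional part, so the path can be treated as one edge.

This leaves $O(n/K+(k+1)r)$ fractional edges in the whole graph, and we round them together. The resulting value is an integer less than 1 below the maximum, so it is the maximum. A search of the residual graph gives a minimum cut.

### 5.4 Running time

*Proof of Theorem 1.1.* Divide, the preprocessing, and the work of Recover inside pieces take $O(n\log K)$ time. The pieces have $O(n/K)$ ports in all, and the sum of $p^4$ over the annuli is $O(n/K^2)$. There are $O(\Lambda^5)$ rounds. Hence all the rounds and the final rounding take time
$$\rho\Lambda^{O(1)}\bigl(n/K+(k+1)r\bigr).$$
The exponent of $\Lambda$ here does not depend on $c$. For $c$ large enough, the time is $O(n+(k+1)K^7)$. □

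*Proof of Corollary 1.2.* For marked arcs, substitute the overheads from Section 2. Given a drawing, mark one arc at each crossing.

Given an embedding of genus $g\le n$, replace each vertex by a high-capacity cycle. This gives a graph of maximum degree three with $O(n)$ vertices. Djidjev and Venkatesan [8] find, in $O(n+g)$ time, $O(\sqrt{gn})$ edges of such a graph whose deletion leaves a planar graph. Mark those edges, and increase $C$ or decrease $\varepsilon$ accordingly. □

## 6 Sparsifier Theorem

The proof has three parts. We first turn a system of constraints on cyclic intervals into a small network (Lemma 6.2 and Corollary 6.3), which settles disks. We then describe the feasible vectors of an annulus by a short list of inequalities (Lemma 6.6). Finally, we build a network for each of the four kinds of port-to-port path in an annulus (Lemmas 6.7 and 6.8).

### 6.1 Interval constraints

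Consider a cyclically ordered set of $O(n)$ elements. An *interval* is a nonempty proper subset of consecutive elements. Let $\kappa$ assign to each interval an integer between $0$ and $(nU)^{O(1)}$. Assume that $\kappa$ is *crossing submodular*, meaning that
$$\kappa(S\cap S')+\kappa(S\cup S')\le\kappa(S)+\kappa(S')$$
whenever some element is in both $S$ and $S'$ and some element is in neither.

A *traffic* $\mu$ assigns nonnegative weights to ordered pairs of elements. Let $\mu(S)$ be the weight of the pairs that start in $S$ and end outside it. The traffic is *$\beta$-admissible* if $\mu(S)\le\beta\kappa(S)$ for every interval $S$.

For disjoint intervals $I,J$, call $I\times J$ a *rectangle*, and define
$$u(I\times J)=\min\{\kappa(S): I\subseteq S,\ S\cap J=\emptyset\}.$$
The function $u$ is monotone under inclusion. A 1-admissible traffic puts weight at most $u(Y)$ on any rectangle $Y$. We assume an *oracle* that returns an integer $\hat u(Y)$ with $u(Y)\le\hat u(Y)\le33\,u(Y)$.

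Fix disjoint intervals $A$ and $B$. Number the elements of $A$ clockwise as $a_1,a_2,\dots$, and those of $B$ counterclockwise as $b_1,b_2,\dots$. We write $(i,j)$ for the pair $(a_i,b_j)$.

The *upper quadrant* $Q(i,j)$ consists of the pairs $(i',j')$ with $i'\le i$ and $j'\ge j$. Put $M(i,j)=u(Q(i,j))$. Reversing both numberings defines *lower quadrants*, for which all the following statements hold symmetrically.

**Lemma 6.1.** *Let $i\le i'$ and $j\le j'$, and let $Y\subseteq A\times B$ be a rectangle containing $(i,j)$ and $(i',j')$. Then*
$$M(i,j)+M(i',j')\le M(i',j)+M(i,j'),\tag{1}$$
$$M(i',j)\le M(i,j)+M(i',j')+u(Y).\tag{2}$$

*Proof.* Take intervals attaining $M(i',j)$ and $M(i,j')$. Both contain $a_1$ and miss $b_{j'}$. Their intersection is a candidate for $M(i,j)$, and their union is a candidate for $M(i',j')$. This gives (1).

Let $S_1,S_2,S_3$ attain the three terms on the right of (2). All contain $a_i$ and miss $b_{j'}$. The interval $S_1\cup(S_2\cap S_3)$ is a candidate for $M(i',j)$. Two applications of submodularity, with $\kappa\ge0$, give (2). □

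**Lemma 6.2** (Tiling Lemma)**.** *Suppose $|A|,|B|\le p$. With $p\Lambda^{O(1)}$ time and oracle calls, one can build an acyclic network with sources $A$, sinks $B$, and $O(p\Lambda^2)$ arcs, such that*

1. *every 1-admissible traffic on $A\times B$ can be routed in it, and*
2. *every traffic that can be routed in it is $O(\Lambda^3)$-admissible.*

*Proof.* **Tiles.** For $0\le\ell\le\lceil\log p\rceil$, split each of $A$ and $B$ into *blocks of level* $\ell$. These are runs of $2^\ell$ consecutive elements, the last possibly shorter. Blocks of different levels are regarded as distinct. A *square* is a product $I\times J$ of two blocks of the same level. We call $I$ its *column* and $J$ its *row*.

The square $[i,i']\times[j,j']$ has *large* quadrant $Q(i',j)$ and *small* quadrant $Q(i,j')$. It is *upper-rough* if $\hat u(Q(i',j))>66\,\hat u(Q(i,j'))$. In that case
$$M(i',j)>2M(i,j'),\tag{3}$$
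and otherwise
$$M(i',j)=O(M(i,j')).\tag{4}$$
*Lower-rough* is defined symmetrically. Starting from $A\times B$, repeatedly split each rough square into its at most four children. Single pairs are never rough. The final squares, called *tiles*, partition $A\times B$.

Follow a diagonal of level-$\ell$ squares along which $i$ increases and $j$ decreases. The large quadrant of each square lies in the small quadrant of the next. By (3), the diagonal has $O(\Lambda)$ upper-rough squares, and likewise $O(\Lambda)$ lower-rough ones. There are $O(p/2^\ell)$ such diagonals. So there are $O(p\Lambda)$ tiles.

**The network.** A pair $(i,j)$ in the tile $I\times J$ has a *route* from $a_i$ to $b_j$. The route visits the following nodes in four stages:

1. $I'\times B$, as the block $I'$ grows from $\{a_i\}$ to $I$;
2. $I\times J'$, as the block $J'$ shrinks from $B$ to $J$;
3. $I'\times J$, as $I'$ grows from $I$ to $A$;
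4. $A\times J'$, as $J'$ shrinks from $J$ to $\{b_j\}$.

Two nodes are the same if they have the same stage and the same two blocks. The network is the union of the routes, and node $Y$ has capacity $\hat u(Y)$. Splitting nodes turns these into arc capacities.

Stages 1 and 4 have $O(p)$ nodes, and each tile adds $O(\Lambda)$ more. Every source-to-sink path passes from stage 2 to stage 3 at a tile containing its pair of ends. It is therefore the route of that pair. Every node on a route is a rectangle containing the pair. This proves part 1.

**Two bounds.** Let $\mu$ be a routable traffic, and let $I$ be a column of level $\ell$. Splitting an interval into $O(\Lambda)$ maximal blocks gives the following bounds, from stages 2 and 1 respectively. Symmetric bounds hold for rows.

- (a) If the interval $J'$ is a union of level-$\ell$ blocks, the level-$\ell$ tiles in $I\times J'$ carry weight $O(\Lambda)\,u(I\times J')$.
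- (b) If $I'\subseteq I$ is an interval, the pairs of $I'\times B$ in level-$\ell$ tiles carry weight $O(\Lambda)\,u(I'\times B)$.

Fix an interval $S$. Then $\mu(S)$ is the weight on $Y=(A\cap S)\times(B\setminus S)$. If $Y$ is nonempty, it is a quadrant or a *strip* $I^*\times B$ or $A\times J^*$, and $u(Y)\le\kappa(S)$. It suffices to show that, for each $\ell$, the pairs of $Y$ in level-$\ell$ tiles carry weight $O(\Lambda^2)\,u(Y)$.

Call a level-$\ell$ tile that meets $Y$ *deep* if it has a parent contained in $Y$, and *marginal* otherwise.

**Marginal tiles.** If $Y=I^*\times B$, the marginal tiles lie in at most four columns. By (b), they carry weight $O(\Lambda)\,u(Y)$ within $Y$. The other strips are symmetric.

If $Y$ is an upper quadrant, the marginal tiles lie in $O(1)$ columns and rows. In one such column, take the level-$\ell$ tile with smallest $j$ that meets $Y$. Its large quadrant contains all the level-$\ell$ tiles of that column that meet $Y$. Its small quadrant lies in $Y$. By (a) and (4), these tiles carry weight $O(\Lambda)\,u(Y)$. For a row, use the tile with largest $i$. Lower quadrants are symmetric.

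**Deep tiles.** Their parents are rough. By symmetry, consider only upper-rough parents. Group these into $O(\Lambda)$ classes, where class $h$ has $2^h\le M(i',j)<2^{h+1}$ for the large quadrant.

Fix a nonempty class. Let $i^*$ be the largest first coordinate and $j^*$ the smallest second coordinate in its squares. Apply (2) to the large quadrants of two squares attaining these values. This gives
$$M(i^*,j^*)\le2^{h+2}+u(Y).\tag{5}$$

By (3), each square $[i,i']\times[j,j']$ of the class satisfies
$$M(i',j)-M(i,j)>2^{h-2}\quad\text{or}\quad M(i,j)-M(i,j')>2^{h-2}.$$
Charge the square to its column in the first case, and to its row in the second.

By (1), a charged column has $M(i',j^*)-M(i,j^*)>2^{h-2}$. Over distinct columns, these differences sum to at most $M(i^*,j^*)$. By (5), at most $16+4u(Y)/2^h$ columns are charged. The differences $M(i^*,j)-M(i^*,j')$ give the same bound for rows.

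Consider the bounding rectangle $Y'$ of the squares of the class in one column or row. It lies in $Y$, and also in the large quadrant of one of those squares. So $u(Y')\le\min\{u(Y),2^{h+1}\}$. By (a), applied to at most two columns or rows of level $\ell$, its level-$\ell$ tiles carry weight $O(\Lambda)\,u(Y')$. The class therefore accounts for weight
$$O(\Lambda)\bigl(1+u(Y)/2^h\bigr)\min\{u(Y),2^{h+1}\}=O(\Lambda)\,u(Y).$$
Summing over the classes proves part 2. □

**Corollary 6.3.** *Suppose the cyclic set has $p$ elements. With $p\Lambda^{O(1)}$ time and oracle calls, one can build a network with $O(p\Lambda^3)$ arcs that routes every 1-admissible traffic. Every vector $d'$ that it realizes satisfies $d'(S)\le O(\Lambda^4)\,\kappa(S)$ for all intervals $S$.*

*Proof.* Cut the cyclic order and split it into blocks. Apply the Tiling Lemma to every two sibling blocks, in both directions, and take the union. Each ordered pair of distinct elements belongs to exactly one of these networks. A network contributes to $d'(S)$ only if its two blocks together meet both $S$ and its complement. This happens for $O(1)$ networks per level. □

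### 6.2 Disks

Preprocess $\Sigma$ with Theorem 4.4. Given $d$, put
$$\kappa(S(v,w))=\operatorname{res}(v,w)=\operatorname{dist}(v,w)-d(S(v,w)).$$
This is crossing submodular by Fact 4.2.

The value $u(I\times J)$ is the minimum of $\operatorname{res}(v,w)$ as $v$ and $w$ range over two disjoint intervals of gaps. Split the gaps into blocks. By Fact 4.2, the matrix of residual distances from a block to its sibling is Monge, once its columns are reversed. The range of a query is a union of $O(\Lambda)$ contiguous submatrices of these matrices. So Theorem 4.5 provides an exact oracle, with setup time $p\Lambda^{O(1)}$ and query time $\Lambda^{O(1)}$.

Build the network of Corollary 6.3. Suppose $d+d'$ is feasible. The difference of flows for $d+d'$ and $d$ is a residual flow. Decompose it into port-to-port paths, discarding cycles. By Fact 4.1, the ends of these paths form a 1-admissible traffic. This proves (S1). Property (S2) follows from the feasibility criterion for disks in Section 4.3.

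### 6.3 The feasible vectors of an annulus

For a top gap $x$ and a bottom gap $y$, write $D_\downarrow(x,y)=\operatorname{dist}(x,y)$ and $D_\uparrow(x,y)=\operatorname{dist}(y,x)$. If $g$ is either function, put $g'(x,y)=g(x,y+1)-g(x,y)$.

**Lemma 6.4.** *The increment $g'(x,y)$ is nondecreasing in $y$. For every integer $m$,*
$$g'(x,y)\ge g'(0,m)\ \text{ if }y-x\ge m+1,\qquad g'(x,y)\le g'(0,m)\ \text{ if }y-x\le m-1.$$
*Moreover, $-\lambda^-\le D_\downarrow'\le\lambda^+$ and $-\lambda^+\le D_\uparrow'\le\lambda^-$.*

*Proof.* By Fact 4.2, $g'$ is nonincreasing in $x$. By periodicity, $g'(x,y)=g(x-1,y)-g(x,y)$, so Fact 4.2 also shows that $g'$ is nondecreasing in $y$. Hence
$$g'(0,\lfloor y\rfloor-\lceil x\rceil)\le g'(x,y)\le g'(0,\lceil y\rceil-\lfloor x\rfloor),$$
which gives the two comparisons.

A path between the two sides meets every closed walk of winding number $\pm1$. Inserting one lap of a shortest such walk gives the last bounds. □

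Thus $D_\downarrow(0,m)$ and $D_\uparrow(0,m)$ are convex in $m$. Their slopes lie in the ranges covered by Theorem 4.3(2). So convex conjugation recovers both of them, as functions with $O(N)$ linear pieces.

Their sum is a nonnegative integer, so it has a minimizer, which we find by a scan. We shift the bottom coordinates by an integer so that
$$m=0\ \text{ minimizes }\ D_\downarrow(0,m)+D_\uparrow(0,m).\tag{6}$$

For gaps $v\ne w$ on the same side, define
$$\hat D(v,w)=\begin{cases}\min\{\operatorname{dist}(v,w),\ \operatorname{dist}(v,w-34)+34\lambda^+\}&\text{if }w>v,\\ \min\{\operatorname{dist}(v,w),\ \operatorname{dist}(v,w+34)+34\lambda^-\}&\text{if }w<v.\end{cases}$$

**Lemma 6.5.** *After $O(N\log N)$ preprocessing, $D_\downarrow$, $D_\uparrow$ and $\hat D$ can be evaluated in $O(\log N)$ time at any two gaps whose coordinates differ by at most 16.*

*Proof.* Take a feasible flow with a chosen through-value, and lift it to the 34-fold cover of $\Sigma$. Apply Theorem 4.4 to both boundary faces of this cover, using residual lengths. A query then returns $\min_m\operatorname{res}(v,w+34m)$. We do this for four through-values.

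Let $g$ be $D_\downarrow$ or $D_\uparrow$, and put $\theta=g(0,17)-g(0,-17)$. If $|y-x|\le16$, summing the bounds of Lemma 6.4 over 34 consecutive increments gives
$$g(x,y)-g(x,y-34)\le\theta\le g(x,y+34)-g(x,y).$$
So the convex function $m\mapsto g(x,y+34m)-\theta m$ is minimized at $m=0$.

Use through-value $\theta/34$ for $D_\downarrow$, and $-\theta/34$ for $D_\uparrow$. These are feasible by Lemma 6.4, and Theorem 4.3 supplies the flows after scaling by 34. The minimum in the query is attained at $m=0$. Adding back the known potentials gives $g(x,y)$.

For $v<w$ on the same side, use through-value $\lambda^+$. Some shortest path in the 34-fold cover is simple. Its lift ends at a coordinate within 34 of $v$, since otherwise the lift would meet its own translate by 34. So the minimum is attained at $m=0$ or $m=-1$, and adding back the potentials gives $\hat D(v,w)$. For $w<v$, use through-value $-\lambda^-$. □

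A vector of sum zero determines $\lambda$. It also determines $\phi$ on the gaps of each side, up to one additive constant per side. The following *listed inequalities* do not depend on those constants.

- (L1) $-\lambda^-\le\lambda\le\lambda^+$.
- (L2) $\phi(w)-\phi(v)\le\hat D(v,w)$, for gaps on the same side with $0<|w-v|<1$.
- (L3) $\phi(y)-\phi(x)+\phi(x')-\phi(y')\le D_\downarrow(x,y)+D_\uparrow(x',y')$, for top gaps $x\le x'\le x+1$ and bottom gaps $y\le y'\le y+1$ with $|y-x|\le3$ and $|y'-x'|\le3$.

Up to translation there are $O(p^4)$ of them. The *slack* of an inequality is its right side minus its left side.

**Lemma 6.6** (List Lemma)**.**

1. *Take an inequality of the form (L3), without the bounds on $|y-x|$ and $|y'-x'|$. Some listed inequality has the same $x,x'$, the same left side, and no larger right side.*
2. *A vector of sum zero is feasible iff it satisfies the listed inequalities.*

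*Proof.* The offsets $y-x$ and $y'-x'$ differ by at most 1. Shifting both $y$ and $y'$ by an integer preserves the left side.

If both offsets are at least 2, shift down by one. By Lemma 6.4 and (6), the right side drops by at least $D_\downarrow'(0,0)+D_\uparrow'(0,0)\ge0$. If both offsets are at most $-2$, shift up by one. The right side changes by at most $D_\downarrow'(0,-1)+D_\uparrow'(0,-1)\le0$. Repeating these shifts proves part 1.

For part 2, the potential of a feasible flow satisfies (L1) and $\phi(w)-\phi(v)\le\operatorname{dist}(v,w)$. These imply (L2) and (L3).

Conversely, a vector of sum zero is feasible if no vertex set has supply greater than its outgoing capacity [11]. Every cut is a disjoint union of bonds, so it suffices to check bonds. By planar duality, a bond is a simple cycle in $\Sigma$ with each side shrunk to a vertex. Its constraint says that the total increase of $\phi$ along it is at most its length. There are three cases.

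- It is a closed curve in $\Sigma$. Its winding number is $0$ or $\pm1$, so its constraint is trivial or follows from (L1).
- It is a simple path between distinct gaps on one side. The ends of a lift differ by less than 1, so its constraint follows from (L2).
- It consists of a downward path and an upward path with disjoint interiors. A lift of the second lies between consecutive lifts of the first. So its constraint follows from (L3) and part 1. □

### 6.4 The sparsifier of an annulus

Fix a feasible integral $d$, and compute all the slacks. For the analysis only, fix an integral feasible flow with boundary vector $d$. Residual distances refer to this flow.

**Lemma 6.7** (Top to Top)**.** *In time $p^4\Lambda^{O(1)}$ one can build a network on the top ports, with $O(p\Lambda^3)$ arcs, that realizes the boundary vector of every residual flow made of top-to-top paths. Each vector that it realizes uses at most $O(\Lambda^4)$ times the slack of each listed inequality.*

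*Proof.* Identify all the bottom gaps of $\Sigma$. The result is a plane graph with the top gaps on one face. For top gaps $x<x'<x+1$, let $\kappa(S(x,x'))$ be the residual distance from $x$ to $x'$ in this graph. Facts 4.1 and 4.2 apply to it as to a disk. So $\kappa$ is crossing submodular, and residual top-to-top paths form a 1-admissible traffic.

We claim that $\kappa(S(x,x'))$ is the least slack among the following inequalities:

- (L2) for $(x,x')$ and for $(x,x'-1)$;
- the inequalities (L3) with top gaps $x,x'$.

Each of these slacks is at least the residual length of an $x$-to-$x'$ walk in the identified graph. Conversely, a simple shortest path in that graph is either a simple path of $\Sigma$, or a downward path followed by an internally disjoint upward path. Its residual length is at least one of these slacks, by Lemma 6.6(1) in the second case. This proves the claim.

We can therefore tabulate $\kappa$, answer oracle queries by scanning $O(p^2)$ intervals, and apply Corollary 6.3. A realized vector $d'$ increases the left sides of the inequalities above by $d'(S(x,x'))\le O(\Lambda^4)\,\kappa(S(x,x'))$. It does not affect any listed inequality that is not of these forms. □

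**Lemma 6.8** (Top to Bottom)**.** *In time $p^4\Lambda^{O(1)}$ one can build a network with $O(p\Lambda^2)$ arcs that realizes the boundary vector of every residual flow made of top-to-bottom paths. Each vector that it realizes uses at most $O(\Lambda^3)$ times the slack of each listed inequality.*

*Proof.* The network will carry flow only from top to bottom. Such flow can use slack only in $\lambda\le\lambda^+$, in (L2) with $w>v$, and in (L3).

Let $F=\lambda^+-\lambda$, and let $R$ be the least slack in (L3). For $v<w$ on one side,
$$\hat D(v,w)-\phi(w)+\phi(v)=\min\{\operatorname{res}(v,w),\ \operatorname{res}(v,w-34)+34F\}.\tag{7}$$
So this computable quantity agrees with $\operatorname{res}(v,w)$ once both are truncated at $F$.

**Case 1: $R>F$.** Send flow up the tree of blocks of the top ports, through one arc of capacity $F$, and down the tree of blocks of the bottom ports. The capacity of a block is the minimum of $F$ and the slacks of those inequalities (L2), with $w>v$, whose ports include the block.

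A residual top-to-bottom flow respects all slacks, so it fits in this network. Conversely, any flow in the network has value at most $F<R$, which handles (L1) and (L3). The ports of an inequality (L2) split into $O(\Lambda)$ blocks, each with capacity at most its slack.

**Case 2: $R\le F$.** The slack $R$ is the sum of a downward and an upward residual distance, each between gaps whose coordinates differ by at most 3. Translate the two separately. We obtain top gaps $x_0\in(-1,0]$ and $x_1\in[1,2)$, and bottom gaps $y_0\in(-4,3]$ and $y_1\in[-2,5)$, with
$$\operatorname{res}(x_0,y_0)+\operatorname{res}(y_1,x_1)=R.\tag{8}$$

*The window.* Take the ports of $\tilde\Sigma$ between coordinates $-8$ and $8$, in clockwise order. Insert one dummy element at each end of this window, between top and bottom. Each interval of this cyclic set runs from a gap $v$ to a gap $w$. Define its value $\kappa$ to be $\operatorname{res}(v,w)$, plus $R$ if $v$ and $w$ are on opposite sides.

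The added term is the cut function of an undirected edge between the dummies. Together with Fact 4.2, this shows that $\kappa$ is crossing submodular.

Let $A$ be the top ports between $0$ and $1$, and let $B$ be the bottom ports between $-4$ and $5$. Choose the integer $m\le9$ with $y_0+m\in[5,6)$. The interval from $x_0$ to $y_0+m$ contains $A$ and misses $B$. Since $D_\downarrow'\le\lambda^+$, each unit shift of $y_0$ adds at most $F$ to the residual distance. Hence
$$u(A\times B)\le\operatorname{res}(x_0,y_0)+9F+R\le11F.\tag{9}$$

*The oracle.* We know $\phi$ on each side only up to a constant. Choose the constants so that the computed value of $\operatorname{res}(x_0,y_0)$ is zero. By (8), each computed residual distance between opposite sides then has error at most $R$. Adding $2R$ gives an estimate between $\kappa$ and $3\kappa$.

If an interval has both ends on one side, meets $A$, and misses part of $B$, then $w>v$. For such an interval we use (7) as the estimate. Lemma 6.5 supplies all these estimates.

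Let $\hat u(Y)$ be 11 times the minimum of $F$ and the estimates of the intervals that are candidates for $u(Y)$. By (9), $u\le\hat u\le33u$ on rectangles in $A\times B$. A query scans $O(p^2)$ intervals.

Apply the Tiling Lemma, and identify each element of $A$ and $B$ with the port that it covers.

*Every residual top-to-bottom flow is realized.* Lift each path so that it starts in $A$. Call the path *wild* if this lift ends outside $B$. By Fact 4.1 and (8), the wild paths have total weight at most $R$. Form a traffic $\mu$ from the ends of the lifts, replacing the end of each wild path by any copy of it in $B$.

We check that $\mu$ is 1-admissible. Let the interval $S$ run from $v$ to $w$.

- If $v$ and $w$ are on opposite sides, the wild paths contribute at most $R$ to $\mu(S)$. The others contribute at most $\operatorname{res}(v,w)$, by Fact 4.1.
- If $S$ lies in the top, Fact 4.1 applies to all the lifts.
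- If the complement of $S$ lies in the bottom, lift each path instead so that it ends at its assigned port of $B$. Then apply Fact 4.1.

In the remaining cases $\mu(S)=0$. So $\mu$ can be routed.

*Realized vectors use little slack.* A flow in the network is a $\beta$-admissible traffic, with $\beta=O(\Lambda^3)$. By (9), its value is at most $11\beta F$. This handles (L1).

For (L2) with $w>v$, consider the ports between $v$ and $w$. At most ten translates of this set meet $A\cup B$, and all of those lie in the window. So the left side grows by at most $11\beta\min\{F,\operatorname{res}(v,w)\}$. By (7), this is at most $11\beta$ times the slack.

Finally, consider an inequality (L3) with slack $\sigma$. A pair increases its left side only if, for some integer $i$, the pair starts between $x+i$ and $x'+i$ and ends to the left of $y+i$ or to the right of $y'+i$. Such a pair leaves the interval from $x+i$ to $y+i$, or the interval from $y'+i$ to $x'+i$.

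The first possibility requires $x+i<1$ and $y+i>-4$. The second requires $x'+i>0$ and $y'+i<5$. The offsets are at most 3, so each possibility arises for at most eight values of $i$, always with both gaps in the window. The left side therefore grows by at most
$$8\beta\bigl(\operatorname{res}(x,y)+\operatorname{res}(y',x')+2R\bigr)=8\beta(\sigma+2R)\le24\beta\sigma.\qquad\square$$

Rotating the strip by a half-turn exchanges top with bottom and $\lambda^+$ with $\lambda^-$, and it preserves the list. So Lemmas 6.7 and 6.8 also give networks for bottom-to-bottom and bottom-to-top paths. The sparsifier of the annulus is the union of the four networks.

If $d+d'$ is feasible, then $d'$ is the boundary vector of a residual flow. After cycles are discarded, that flow decomposes into paths of the four kinds. This gives (S1).

A vector realized by the union is a sum of four vectors, each using $O(\Lambda^4)$ times the slack of each listed inequality. The List Lemma then gives (S2) with $\alpha=O(\Lambda^4)$. Together with Section 6.2, this proves the Sparsifier Theorem.

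## 7 Closing Remarks

Three questions remain. The number of rounds grows with $\log U$; can the same class of graphs be handled in $O(n\log n)$ time with real capacities? With a solver of polylogarithmic overhead, the only superlinear work in Corollary 1.2(1) is done inside the pieces; can it be made linear? Finally, can the Sparsifier Theorem be extended to pieces with apices and vortices, as a step toward all proper minor-closed classes?
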